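\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,mdframed}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TS}{\mathit{TotalStorage}}
\newcommand{\WC}{\mathit{WriteCost}}
\newcommand{\UC}{\mathit{UploadCost}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\ep}{\mathrm{ep}}
\newcommand{\cur}{\mathit{cur}}
\newcommand{\ent}[1]{\mathsf{#1}}

\begin{document}

\title{Trade-offs Between the Storage Cost and the Write Communication Cost
of Shared Memory Emulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the storage cost of emulating an atomic register over an
asynchronous message passing system depends on how much a writer may
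communicate. The register holds $D$ bits and has $\nu$ writers and one reader.
It is emulated over reliable channels by $N$ servers, of which $f$ may crash,
where $1\le f<N/2$. Servers may gossip, but send nothing to the reader before
its first read. The storage cost counts the bits of all server states. The
write cost is the worst-case number of bits sent by or to a writer during one
write. We state costs up to $o(D)$ terms, with the other parameters and the
number of operations fixed. We obtain three results.

\begin{itemize}
\item For fixed $N$, $f$ and $t<f+1$, every algorithm with write cost $tD$ has
storage cost $\Omega(\nu)D$. The algorithm may use any number of phases and may
encode different versions jointly. The threshold $f+1$ is exact.

\item For every integer $0\le r\le f$, there is a wait-free algorithm, using
gossip, with write cost below $(r+2)D$ and storage cost
$O(\nu/r!+N\log N)D$.

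\item For $12\le t\le f$, the optimal storage cost at write cost $tD$ is
$\nu\,(f/(tN))^{\Theta(t)}D$, up to an additive $O(N\log N)D$. In particular,
if $f$ is proportional to $N$ and $\nu\ge N^2$, then storage cost
$O(N\log N)D$ requires, and can be attained with, write cost
$\Theta(\min\{f,\log\nu/\log\log\nu\})D$.
\end{itemize}

Earlier storage lower bounds for this problem stop growing at $\Theta(f)D$, and
those that depend on $\nu$ restrict either the code or the write protocol.
\end{abstract}

\section{Introduction}

Attiya, Bar-Noy and Dolev \cite{ABD} showed that an atomic register can be
emulated on asynchronous, crash-prone servers by replicating its value. To
tolerate $f$ server failures, a writer sends at least $f+1$ copies of its value,
and the servers keep $\Theta(f)$ copies in total. Neither cost depends on how
many clients write at the same time.

Erasure coding holds out the hope of reducing both costs to a constant number
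of copies. For communication, many algorithms achieve this
\cite{HGR,DGL,CLMM,AWE}. Their worst-case storage cost, however, grows at least
linearly with the number $\nu$ of concurrent writes, since the servers keep
codeword symbols for each write that may still complete. Other coded algorithms
avoid this growth \cite{SCCK,SODA,Zorgui}, but their writers once again send at
least $f+1$ complete copies.

Cadambe, Wang and Lynch \cite{CWL} and Spiegelman, Cassuto, Chockler and Keidar
\cite{SCCK} proved that $\Omega(\min\{\nu,f\})$ copies must be stored if,
respectively, the write protocol or the code has a restricted form. The former
paper asks whether additional phases, or codes that mix several versions, can
overcome the linear cost of the known coded algorithms. A lower bound on
storage alone cannot exceed the cost of replication. It therefore cannot tell
us whether the choice between cheap writes and bounded storage is forced.

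In this paper we show that the choice is forced, whatever the code and the
number of phases. We also show that it is not all-or-nothing: a few extra
copies per write reduce the storage per writer very quickly. Our lower and
upper bounds on this reduction match up to a constant factor in the exponent.

\section{Summary of Results and Comparisons with Related Work}

\subsection{Set up}

We use the model of \cite{CWL}. A register with $D$-bit values, $\nu$ writers
and one reader is emulated by $N$ servers over reliable asynchronous channels.
Any number of clients and up to $f$ servers may crash. The storage cost is the
sum, over the servers, of the logarithm of the number of server states. To this
model we add a second measure, the \emph{write cost}, which is the largest
number of bits sent by or to a writer during one write. In this section
$1\le f<N/2$, and we omit $o(D)$ terms. Section~\ref{sec:prelim} has the precise
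definitions.

\subsection{Motivation and Summary - Theorem \ref{thm:lower}}

\textbf{Motivation:} Each of the algorithms cited above gives up either the low
write cost of coding or the bounded storage cost of replication.

\begin{mdframed}
\textbf{Question 1:} Is there an algorithm whose write cost is below $(f+1)D$
and whose storage cost does not grow with the number of writers?
\end{mdframed}

\noindent\textbf{Summary of Theorem \ref{thm:lower}:} The answer is no. If the
write cost is $tD$ with $t<f+1$, then the storage cost is at least $c\nu D$,
where $c>0$ depends only on $t$, $N$ and $f$. For $1\le t\le f$ we may take
$c=(f/(tN))^{72t}$. Thus, when $f$ is proportional to $N$, a constant $t\le f$
forces storage $\Omega(\nu D)$ with a constant that is independent of $N$.
Linear growth persists if only the bits that the writer \emph{sends} are below
the threshold, as long as it receives $O(D)$ bits.

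The theorem allows servers to gossip and to store arbitrary functions of what
they receive. It allows writers to run any number of phases, to inspect values,
and to relay the data of other writers. It needs only weak forms of safety and
liveness. As a by-product, it gives a space lower bound for multi-word
registers in shared memory (Appendix~\ref{app:words}).

\subsection{Motivation and Summary - Theorem \ref{thm:upper}}

\textbf{Motivation:} The constant $c$ above decreases faster than exponentially
in $t$. One may suspect that this is a weakness of the proof, and that about
$\nu\frac{N}{N-f}D$ bits, the cost of the coded algorithms surveyed in
\cite{CWL}, are needed all the way up to the threshold.

\begin{mdframed}
\textbf{Question 2:} How much storage can be saved if a writer may send a few
copies of its value, but far fewer than $f+1$?
\end{mdframed}

\noindent\textbf{Summary of Theorem \ref{thm:upper}:} The rapid decrease is
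real. We give a deterministic, wait-free, atomic algorithm in which a writer
sends at most $r$ complete copies and one codeword, and the storage cost is
\[
O\left(\nu\binom{f}{r}\Big/(N-f+1)^{r}+N\log N\right)D .
\]
The algorithm uses gossip, and it relies on the delivery of messages whose
senders have crashed. Gossip hides no large cost: a write causes $O(r+1)D$ bits
of traffic in the entire network. Corollary~\ref{cor:tradeoff} combines the two
theorems, and Table~\ref{tab:compare} compares them with earlier algorithms.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
 & Write cost & Storage cost\\
\hline
Replication \cite{ABD,LDR} & $\Theta(f)$ & $\Theta(f)$\\
Coding \cite{CLMM,AWE} & $O(1)$ & $\Omega(\nu)$\\
Coding with complete copies \cite{SCCK,Zorgui} & $\Theta(f)$ & $O(f)$\\
Theorem \ref{thm:upper} & $t$ & $\nu\, t^{-\Omega(t)}+O(f\log f)$\\
Any algorithm (Theorem \ref{thm:lower}) & $t$ & at least $\nu\, t^{-O(t)}$\\
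\hline
\end{tabular}
\caption{Worst-case costs in units of $D$, for $N=3f$ and $12\le t\le f$.}
\label{tab:compare}
\end{table}

\subsection{Comparison with Prior Work}

The closest lower bounds are those of \cite{CWL,SCCK}. For unrestricted
algorithms, \cite{CWL} proves the bound $\frac{2N}{N-f+2}D$. For writers that
treat the value as a black box and send information about it in only one phase,
it proves $\frac{\nu^*N}{N-f+\nu^*-1}D$, where $\nu^*=\min\{\nu,f+1\}$. The
bound $\Omega(\min\{\nu,f\}D)$ of \cite{SCCK} assumes that different values are
encoded separately. Theorem~\ref{thm:lower} replaces these structural
assumptions by a bound on a resource, and it keeps growing when $\nu>f$. Its
constants are much smaller, so it does not improve the earlier bounds for small
$\nu$.

The bounds of \cite{BKS,WY} concern a single writer and grow with the number of
readers. The bound of \cite{CS} grows with the number of writers, but in a
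different model, where servers offer only read and write operations. Nataf and
Moses \cite{NM} study the message chains that a register needs, rather than the
number of bits.

Our proofs borrow several ideas. Measuring information by the values that a
read can return when certain writers are stopped comes from \cite{CWL}.
Repeatedly discarding processes, so that the survivors know little about one
another, is familiar from lower bounds for mutual exclusion \cite{AK}. Here the
discarded processes cannot be erased from the execution, and we control what is
known about them by counting. In the algorithm, servers encode and distribute a
complete copy on behalf of a writer, as in SODA \cite{SODA}, where each writer
sends $f+1$ copies. Our new step is to let concurrent writers supply the $f+1$
copies \emph{jointly}. Its analysis uses permutations with few records relative
to every order, a device of Anderson and Woll \cite{AW}. Separating metadata
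from data and retaining versions for a reader follow \cite{Peterson,LDR,AWE}.
The use of reliable delivery to permit a code of dimension $N-f$ follows
\cite{CLMM}.

\section{Preliminaries}
\label{sec:prelim}

The system has $N$ servers, a set $[\nu]=\{1,\ldots,\nu\}$ of writers, and one
reader. All the writers may be active at once. The register takes values in
$\cV=\{0,1\}^D$ and has initial value $v_0$. Logarithms are to base $2$.

Nodes and channels are I/O automata \cite{Lynch}, possibly nondeterministic,
with unique initial states. In particular, a node cannot refuse a message, and
receiving and sending are separate steps. There are channels in both directions
between each client and each server, and between any two servers. A message
addressed to a node that does not fail is eventually delivered, even if its
sender fails. The channels may or may not be FIFO. Any number of clients and at
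most $f<N$ servers fail, by crashing.

We require that the reader takes no step, and is sent no message, before its
first read is invoked. Without this convention the servers could keep the value
in the memory of the reader, which is not counted. The proofs in \cite{CWL}
rely on the same convention.

A client is \emph{frozen} in an execution fragment if it takes no step there,
not even a receive step. An algorithm is \emph{wait-free} if, in each fair
execution, each operation of a non-failing client terminates. Our algorithm is
wait-free and atomic. Our lower bound uses only the following two properties.

\medskip
\noindent\emph{Safety Property (S):} A read returns $v_0$ or the value of some
write in the execution. If some write terminates before the read is invoked,
then the read returns the value of some write.

\medskip
\noindent\emph{Liveness Property (L):} Suppose that an operation of a non-failed
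client is pending at the end of a finite execution. Then there is a finite
extension, with no new failures or invocations, in which the operation
terminates and all other clients are frozen.

\medskip
Atomic and weakly regular registers satisfy (S). Wait-free algorithms satisfy
(L), since a frozen client cannot be told apart from a failed one. Randomized
algorithms are covered if (S) and the cost bounds hold for all outcomes of the
coins.

\subsection*{Cost Definitions}

If server $n$ takes its states in $\cS_n$, then
$\TS(A)=\sum_{n=1}^N\log|\cS_n|$.

The \emph{transcript} of writer $j$ in an execution fragment is the sequence of
send events in which $j$ is the sender or the addressee. An event consists of a
direction, a server and a message. It is represented by a nonempty word of a
prefix-free binary code chosen by the algorithm, and its \emph{size} is the
length of this word. The size of a transcript is the sum of the sizes of its
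events. Hence there are fewer than $2^{b+1}$ transcripts of size at most $b$.
We let $\WC(A)$ be the largest size of the transcript of a writer during one
complete or pending write. We define $\UC(A)$ in the same way, counting only the
events in which the writer is the sender.

An algorithm with integer tags has infinitely many states unless the number of
operations is bounded. We therefore measure costs over executions with at most
$M$ operations, for an arbitrary fixed $M\ge\nu+1$. This only strengthens the
lower bound. The notation $o(D)$ refers to $D\to\infty$ with $N,f,\nu,M$ fixed.

\section{Storage Cost Lower Bound for Algorithms with Low Write Cost}

\subsection{Statement of Theorem \ref{thm:lower}}

\begin{theorem}
\label{thm:lower}
Let $A$ be an algorithm in the model of Section~\ref{sec:prelim} that satisfies
(S) and (L). Suppose that $\WC(A)\le tD$, where $t\ge1$.
\begin{enumerate}[(a)]
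\item Suppose that $f\ge1$ and $\UC(A)\le uD$, where $0<u\le t$ and $u<f+1$.
Let $\eta=\min\{\frac12,\,1-\frac{u}{f+1}\}$. If $\eta D\ge4\log(2\nu)$, then
\[
\TS(A)\ \ge\ \left(\frac{\eta f}{2^{10}\,t^2N}\right)^{6t}\nu D-N .
\]
\item Suppose instead that $f\ge0$ and that every send by a writer has size at
most $D/2$. If $D\ge8\log(2\nu)$, then
\[
\TS(A)\ \ge\ (2^8t)^{-6t}\,\nu D-N .
\]
\end{enumerate}
\end{theorem}

\subsection{Informal Proof Sketch of Theorem \ref{thm:lower}}

We invoke $\nu$ writes with random values and assume that the storage cost is
small. We keep a shrinking set of surviving writers and make them communicate,
while ensuring that no read could return any of the $\nu$ values. Then no write
can terminate, and eventually a survivor exceeds the write cost.

Suppose that the servers and the other survivors together know almost nothing
about the value of a survivor. We may then let it exchange nearly $D$ bits
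without making its value readable. Afterwards these bits may be stored at the
servers, mixed with other values, or held by other writers. To make them
useless, we keep a small random subset of the $n$ survivors and freeze the rest
forever. The servers and the writers that we keep hold far fewer than $nD$ bits
about the other values. So they again know almost nothing about a typical
survivor, and we can repeat. Each repetition loses a factor of $O(t/\eta)$ in
the number of survivors, and $O(t)$ repetitions suffice.

This plan fails for a single message of nearly $D$ bits, which may reveal a
value at once. A write contains at most $k=O(t)$ such long messages, and
$k\le f$ because $u<f+1$. When most survivors are about to send one, we crash
the $\lfloor f/k\rfloor$ most popular addressees and keep the writers whose
messages go to them. These writers pay for a long message and gain nothing.

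\subsection{Formal Proof of Theorem \ref{thm:lower}}

We prove both parts together, putting $\eta=1/2$ in part (b). Thus
$\eta D\ge4\log(2\nu)$ in both parts. We may assume that $\TS(A)$ is finite. Let
\[
s=\frac{\TS(A)+N}{D},\qquad\text{so that}\qquad
\prod_{n=1}^N(|\cS_n|+1)\le2^{sD}.
\]

We have $s\ge1$, by the argument of \cite[Appendix B]{CWL}. For each value $v$,
run a single write of $v$ until it terminates, and deliver all messages
addressed to servers. A read that now runs with the writers frozen returns $v$.
If two values led to the same server states, we could append the read for one
to the execution for the other, contrary to (S). So $\TS(A)\ge D$.

\subsubsection{Views and Lists}

For $x\in\cV^\nu$, an \emph{$x$-execution} is a finite execution that begins
with the invocation of a write of $x_j$ at each writer $j$, and that has no
other write, at most one read, no client failure, and at most $f$ server
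failures. Whenever we extend an $x$-execution, the result is understood to be
an $x$-execution. An $x$-execution is \emph{quiet} if no write has terminated,
no read has been invoked, and no message is in transit to a non-failed server.

Let $G\subseteq[\nu]$. The \emph{view of $G$} in a quiet execution consists of
the final state of each server, or the mark ``failed'', together with the
transcript of each writer in $G$. Let $Z_G$ be the set of all views of $G$, over
all $x$ and all quiet $x$-executions. Each transcript in a view has size at most
$tD$, so
\begin{equation}
\label{eq:views}
|Z_G|\le2^{sD}\,2^{(tD+1)|G|}.
\end{equation}

The \emph{head} of a transcript of writer $j$ is its prefix that ends with the
last send by $j$. The head is empty if there is no such send.

\begin{definition}
Let $j\notin G$ and let $\sigma$ be a transcript. A fragment $\beta$ that
extends a quiet execution is a \emph{$(G,j,\sigma)$-continuation} if the
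writers outside $G\cup\{j\}$ are frozen in $\beta$, and the head of the
transcript of $j$ in $\beta$ is $\sigma$.

For $y\in\cV^G$ and $z\in Z_G$, let $\Out(y,z,j,\sigma)$ be the set of values
returned by reads in $(G,j,\sigma)$-continuations of $\alpha'$. Here $\alpha'$
ranges over the quiet $x'$-executions in which the view of $G$ is $z$, and $x'$
ranges over the vectors whose restriction $x'_G$ equals $y$.
\end{definition}

This set is defined without reference to the values of the writers outside $G$.
The next lemma shows that it is nevertheless small.

\begin{lemma}
\label{lem:paste}
Let $\alpha$ be a quiet $x$-execution in which the view of $G$ is $z$. If
$\alpha$ has a $(G,j,\sigma)$-continuation, then
$\Out(x_G,z,j,\sigma)\subseteq\{v_0,x_1,\ldots,x_\nu\}$.
\end{lemma}

\begin{proof}
Let $\beta$ be such a continuation of $\alpha$. Let $v\in\Out(x_G,z,j,\sigma)$,
as witnessed by a quiet execution $\alpha'$ and a continuation $\beta'$. By (S),
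it is enough to construct an $x$-execution in which the read returns $v$.

Let \emph{unit $i$} be the composition of writer $i$ with the channels that lead
to it. A unit interacts with the other components only through the events of
its transcript. For $i\in G$, unit $i$ has the same invocation and the same
transcript in $\alpha$ as in $\alpha'$. We may therefore replace its steps in
$\alpha$ by its steps in $\alpha'$. Doing so for all $i\in G$ gives an
$x$-execution $\alpha''$.

The same servers have failed in $\alpha''$ and in $\alpha'$. Consider the units
in $G$, the non-failed servers, the reader, and the channels leading to these
servers and to the reader. These channels are empty. Each of these components
has the same state after $\alpha''$ as after $\alpha'$. Unit $j$ has the same
state after $\alpha''$ as after $\alpha$.

Extend $\alpha''$ by letting the components just listed repeat their steps from
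$\beta'$, including any server failures and the read. The only inputs that they
need from other components are the sends of writer $j$. Unit $j$ supplies these
by repeating its steps from $\beta$ up to the end of $\sigma$. This is possible
because its transcripts in $\beta$ and in $\beta'$ both begin with $\sigma$, and
$j$ sends nothing after $\sigma$ in $\beta'$. Later messages to $j$ stay in
their channels, as do all messages to the other writers outside $G$ and to the
servers that failed in $\alpha$. The result is an $x$-execution in which the
read returns $v$.
\end{proof}

Let $\List(y,z,j)$ be the union of the sets $\Out(y,z,j,\sigma)$ over all
$\sigma$ of size at most $(1-\eta)D$ for which $|\Out(y,z,j,\sigma)|\le\nu+1$.
Then
\begin{equation}
\label{eq:list}
|\List(y,z,j)|\le2(\nu+1)\,2^{(1-\eta)D}.
\end{equation}
Given $x$, we say that a pair $(G,z)$ \emph{exposes} a writer $j\notin G$ if
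$x_j\in\List(x_G,z,j)$.

\begin{lemma}
\label{lem:input}
There is a vector $x$ such that $v_0,x_1,\ldots,x_\nu$ are distinct and, for
every $G\subseteq[\nu]$ and $z\in Z_G$, the pair $(G,z)$ exposes fewer than
$(2s+4t(|G|+1))/\eta$ writers.
\end{lemma}

\begin{proof}
Choose $x$ uniformly from $\cV^\nu$. Fix $(G,z)$ with $|G|=g<\nu$, and let
$b=\lceil(2s+4t(g+1))/\eta\rceil$. Conditioned on $x_G$, the writers outside $G$
are exposed independently. By \eqref{eq:list} and the inequality
$(2\nu)^2\le2^{\eta D/2}$, each is exposed with probability at most
$2(\nu+1)2^{-\eta D}\le2^{-\eta D/2}/\nu$. So at least $b$ writers are exposed
with probability at most
\[
\nu^b\left(2^{-\eta D/2}/\nu\right)^b\le2^{-(s+2t(g+1))D}.
\]
By \eqref{eq:views} and the inequality $2\nu\le2^{tD}$, there are at most
$2^{(s+2tg)D}$ pairs $(G,z)$ with $|G|=g$. Summing over $g$, the second
requirement fails with probability at most $\nu2^{-2tD}$. The first fails with
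probability at most $\nu^22^{-D}$. Since $2^D\ge(2\nu)^8$, the sum of these
probabilities is less than $1$.
\end{proof}

We fix this vector $x$ for the rest of the proof.

\subsubsection{Sealed Executions and a Key Lemma}

\begin{definition}
Let $\alpha$ be an $x$-execution with no read, and let $U\subseteq[\nu]$. The
pair $(\alpha,U)$ is \emph{sealed} if the following holds for every
$j\in[\nu]$: no read returns $x_j$ in an extension of $\alpha$ in which the
writers outside $U\setminus\{j\}$ are frozen.
\end{definition}

We think of $U$ as the set of survivors. The value of a survivor cannot be read
without further steps by that survivor, and the survivors cannot make the other
values readable at all.

\begin{lemma}
\label{lem:sealed}
\begin{enumerate}[(i)]
\item If $\alpha_0$ consists of the $\nu$ invocations alone, then
$(\alpha_0,[\nu])$ is sealed.
\item If $(\alpha,U)$ is sealed, then no write has terminated in $\alpha$.
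\item A sealed pair $(\alpha,U)$ stays sealed if we replace $U$ by a subset, or
extend $\alpha$ by a server failure, or extend $\alpha$ by a send from a writer
in $U$ to a failed server.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) An extension in which $j$ is frozen remains an execution if we change the
value of its write to $v_0$. By (S), the read does not return $x_j$.

(ii) Otherwise invoke a read, and use (L) to complete it with all the writers
frozen. By (S), it returns some $x_j$.

(iii) The first two cases follow from the definition. In the third case, let $i$
be the sender. The send is permitted in the extensions considered for $j\ne i$.
For $j=i$, consider an extension in which $i$ is frozen after the send. Deleting
the send and its delivery affects neither the reader nor a non-failed server,
and leaves an extension of $\alpha$ in which $i$ is frozen.
\end{proof}

\begin{lemma}
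\label{lem:key}
Let $\alpha$ be quiet, let $(\alpha,U)$ be sealed, and let $|U|\ge64ts/\eta$.
Then there is a set $W\subseteq U$, with $|W|\ge\eta|U|/(128t)$, such that
$(\alpha\beta,W)$ is sealed for every extension $\beta$ with the following
properties: it has no read, the writers outside $W$ are frozen in it, and for
each $j\in W$ the head of the transcript of $j$ in $\beta$ has size at most
$(1-\eta)D$.
\end{lemma}

\begin{proof}
Let $n=|U|$ and $p=\lceil\eta n/(64t)\rceil$. Since $\eta n/(64t)\ge s\ge1$, we
have $p\le\eta n/(32t)$. Write $z_G$ for the view of $G$ in $\alpha$.

Choose a uniformly random subset $P\subseteq U$ of size $p$ and a uniformly
random $j\in P$, and put $G=P\setminus\{j\}$. Given $G$, the writer $j$ is
uniform on $U\setminus G$, which has at least $n/2$ elements. By
Lemma~\ref{lem:input}, the number of writers exposed by $(G,z_G)$ is less than
\[
\frac{2s+4tp}{\eta}\le\frac n{32}+\frac n8<\frac n4 .
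\]
So $j$ is exposed with probability less than $1/2$. Hence we can fix $P$ so that
\[
W=\{j\in P:\ (P\setminus\{j\},\,z_{P\setminus\{j\}})\text{ does not expose }j\}
\]
has at least $p/2\ge\eta n/(128t)$ elements.

Let $\beta$ be as in the statement. Suppose that a read returns $x_j$ in an
extension $\beta'$ of $\alpha\beta$ in which the writers outside
$W\setminus\{j\}$ are frozen. If $j\notin W$, then $W\subseteq U\setminus\{j\}$,
and $\beta\beta'$ contradicts the assumption that $(\alpha,U)$ is sealed.

If $j\in W$, put $G=P\setminus\{j\}$, and let $\sigma$ be the head of the
transcript of $j$ in $\beta$. Then $\beta\beta'$ is a
$(G,j,\sigma)$-continuation of $\alpha$, so $x_j\in\Out(x_G,z_G,j,\sigma)$. By
Lemma~\ref{lem:paste}, this set has at most $\nu+1$ elements. Since $\sigma$ has
size at most $(1-\eta)D$, we get $x_j\in\List(x_G,z_G,j)$. This contradicts the
definition of $W$.
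\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}

Let $\gamma=\eta f/(2^{10}t^2N)$ in part (a), and let
$\gamma=\eta/(128t)=1/(2^8t)$ in part (b). The theorem states that
$s\ge\gamma^{6t}\nu$. Suppose that $s<\gamma^{6t}\nu$, and let
$H=2\lceil2t\rceil\le6t$.

Call a send by a writer \emph{long} if its size exceeds $(1-\eta)D$, and
\emph{short} otherwise. In part (b) all sends are short. In part (a), a write
contains at most $k$ long sends, where $k$ is the largest integer smaller than
$u/(1-\eta)$. The choice of $\eta$ gives $k\le f$ and $k\le2t$.

We construct quiet executions $\alpha_0,\ldots,\alpha_H$, each extending the
previous one, and sets $[\nu]=U_0\supseteq\cdots\supseteq U_H$, such that
\[
(\alpha_\ell,U_\ell)\text{ is sealed}\qquad\text{and}\qquad
|U_\ell|\ge\gamma^\ell\nu .
\]
For $\ell\ge1$, each writer in $U_\ell$ will have a designated \emph{next send}
that is enabled at the end of $\alpha_\ell$. We take $\alpha_0$ from
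Lemma~\ref{lem:sealed}(i). Stage $\ell\in\{1,\ldots,H\}$ has four steps.

\medskip
\noindent\textbf{Step 1: Long sends.} If $\ell=1$, let $U=U_0$. If $\ell>1$ and
at least half of the writers in $U_{\ell-1}$ have a short next send, let $U$ be
the set of these writers.

Otherwise we call the stage \emph{long}. Choose $\lfloor f/k\rfloor$ servers
that are the most frequent addressees of the long next sends, and fail those
that have not yet failed. Let $U$ be the set of writers in $U_{\ell-1}$ whose
next send is long and is addressed to a chosen server. Let the writers in $U$
perform these sends.

To see that this is allowed, consider a writer in $U_{\ell-1}$ whose next send
is long. It performed a long send in every earlier long stage, and it can
perform another at the end of $\alpha_{\ell-1}$. So $k\ge1$, and this is at most
the $k$th long stage. Hence at most $k\lfloor f/k\rfloor\le f$ servers have
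failed in total.

In every case the current execution is quiet, and it forms a sealed pair with
$U$ by Lemma~\ref{lem:sealed}(iii). In part (a), since
$\lfloor f/k\rfloor\ge f/(2k)\ge f/(4t)$, we have
$|U|\ge\frac{f}{8tN}|U_{\ell-1}|$. In part (b) we have $U=U_{\ell-1}$. In both
parts,
\[
|U|\ \ge\ \frac{128t}{\eta}\,\gamma^\ell\nu\ \ge\ \frac{128\,ts}{\eta}.
\]

\medskip
\noindent\textbf{Step 2: Choosing the survivors.} Apply Lemma~\ref{lem:key} to
the current execution and $U$, and let $U_\ell=W$. Then
$|U_\ell|\ge\gamma^\ell\nu$. Denote the current point by $Q_\ell$.

\medskip
\noindent\textbf{Step 3: Running the survivors.} If $\ell>1$ and the stage is
not long, each writer in $U_\ell$ first performs its next send, which is short.
Then the writers in $U_\ell$ take one turn each. In the turn of $j$, use (L) to
obtain an extension in which the write of $j$ terminates and the other clients
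are frozen. Follow this extension until just before the first send by $j$ that
would make the size of its transcript since $Q_\ell$ exceed $(1-\eta)D$. This
send becomes the next send of $j$.

Throughout this step, the head of the transcript of each survivor since
$Q_\ell$ has size at most $(1-\eta)D$. If the send that ends the turn did not
exist, we could follow the whole extension and keep this property.
Lemma~\ref{lem:key} would then give a sealed pair in which the write of $j$ has
terminated, contrary to Lemma~\ref{lem:sealed}(ii). So the send exists.

\medskip
\noindent\textbf{Step 4: Emptying the channels.} Deliver all messages in transit
to non-failed servers, taking no other steps. Call the result $\alpha_\ell$. The
pair $(\alpha_\ell,U_\ell)$ is sealed by Lemma~\ref{lem:key}, and so
$\alpha_\ell$ is quiet by Lemma~\ref{lem:sealed}(ii). Each survivor has been
frozen since the end of its turn, so its next send is still enabled.

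\medskip
After stage $H$ we have $|U_H|\ge\gamma^H\nu>s\ge1$. Let $j\in U_H$. For each
odd $\ell<H$, consider the part of the transcript of $j$ from $Q_\ell$ up to and
including the next send designated in stage $\ell$, which is performed in stage
$\ell+1$. By Step 3, this part has size greater than $(1-\eta)D\ge D/2$. There
are $\lceil2t\rceil$ such parts, and they are disjoint. So the transcript of the
pending write of $j$ has size greater than $tD$, a contradiction. \qed

\section{An Algorithm that Trades Write Cost for Storage Cost}

\subsection{Statement of Theorem \ref{thm:upper}}

\begin{theorem}
\label{thm:upper}
Let $1\le f<N/2$ and $r\in\{0,1,\ldots,f+1\}$, and let
$q=\binom fr/(N-f+1)^r$. In the model of Section~\ref{sec:prelim} there is a
deterministic, wait-free, atomic algorithm $A_r$, using server gossip, with
\[
\TS(A_r)\le(60\,\nu q+15N\log N)D+o(D)
\]
and
\[
\WC(A_r)\le
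\begin{cases}
\left(r+\frac N{N-f}\right)D+o(D)&\text{if }r\le f,\\[2pt]
(f+1)D+o(D)&\text{if }r=f+1.
\end{cases}
\]
Counting all channels, a write causes at most $(3r+2)D+o(D)$ bits of
communication, and a read causes at most $2D+o(D)$.
\end{theorem}

For given $N,f,\nu$, let $S^*(t)$ be the infimum of the numbers $S$ with the
following property: for every $M$ there are wait-free atomic algorithms, one for
each $D$, with write cost at most $tD+o(D)$ and storage cost at most $SD+o(D)$.

\begin{corollary}
\label{cor:tradeoff}
Let $1\le f<N/2$.
\begin{enumerate}[(a)]
\item Fix $N,f,t$ and let $\nu\to\infty$. Then $S^*(t)=\Theta(\nu)$ if
$\frac N{N-f}\le t<f+1$, and $S^*(t)=O(1)$ if $t\ge f+1$.
\item If $12\le t\le f$, then
\[
\nu\left(\frac f{tN}\right)^{72t}\le S^*(t)\le
\nu\left(\frac f{tN}\right)^{t/8}+15N\log N .
\]
The lower bound holds for all $1\le t\le f$.
\item Fix $\kappa\ge16$, and let $\nu\to\infty$ with $N=O(f)$ and $\nu\ge N^2$.
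Then
\[
\inf\{t\ge1:\ S^*(t)\le\kappa N\log N\}
=\Theta\left(\min\left\{f,\ \frac{\log\nu}{\log\log\nu}\right\}\right).
\]
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:tradeoff}]
Let $1\le t<f+1$. Apply Theorem~\ref{thm:lower}(a) with both cost parameters
equal to $t+\delta$, let $D\to\infty$, and then let $\delta\to0$. This gives
$S^*(t)\ge\nu(\eta f/(2^{10}t^2N))^{6t}$ with
$\eta=\min\{\frac12,1-\frac t{f+1}\}$. Together with the algorithms $A_0$ and
$A_{f+1}$, this proves (a).

For (b), put $\xi=f/(tN)\le1/(2t)$. If $1\le t\le f$, then $\eta\ge1/(2t)$, so
$\eta f/(2^{10}t^2N)\ge\xi/(2^{11}t^2)\ge\xi^{12}$. This gives the lower bound.
If $12\le t\le f$, use $A_r$ with $r=\lfloor t\rfloor-2\ge3t/4$. Since
$\binom fr\le(3f/r)^r$ and $\xi\le1/24$,
\[
q\le\left(\frac{6f}{rN}\right)^r\le(8\xi)^r\le\xi^{r/3}\le\xi^{t/4}.
\]
Also $60\le24^{3/2}\le\xi^{-t/8}$. This gives the upper bound.

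For (c), suppose that $1\le t\le f$ and $S^*(t)\le\kappa N\log N$. By (b),
$(tN/f)^{72t}\ge\nu/(\kappa N\log N)\ge\nu^{1/3}$ for large $\nu$, so
$t=\Omega(\log\nu/\log\log\nu)$. Conversely, a sufficiently large constant
multiple $t$ of $\log\nu/\log\log\nu$ satisfies $\nu t^{-t/8}\le1$. We use (b)
if this $t$ is at most $f$, and $A_{f+1}$ otherwise.
\end{proof}

\subsection{Informal Proof Sketch of Theorem \ref{thm:upper}}

Writes are grouped into epochs, and all the writes of an epoch may terminate
once one of them has taken effect. A server that receives a complete copy of a
value encodes it and finishes the write by itself, at most once per epoch. So if
the writers of an epoch have together sent copies to $f+1$ different servers,
all of them can simply wait, because one of these servers does not fail.

Each writer sends at most $r$ copies. It sends each copy to the first server, in
its own fixed ordering, that is not yet known to have been sent one. If it then
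still knows of at most $f$ such servers, it writes a codeword directly. Only
these direct writes need storage for each writer. The $r$ choices of a direct
writer must all be among the first $f$ servers to be covered, and must be
covered in the order in which the writer chose them. For suitable orderings
this holds for only about a fraction $q$ of the writers, whatever the schedule.

Two further issues arise. A slow server must not make a value visible after its
write has terminated, which we prevent with a pair of flags. Also, the servers
must keep a version for the reader. We do not need agreement on this version,
since everyone can determine its epoch to within one.

\subsection{Description of Algorithm $A_r$}

\textbf{Orderings.} Let $\vec a=(a_1,\ldots,a_f)$ be a sequence of distinct
servers, and let $\pi$ be an ordering of all $N$ servers. An index $m\le f$ is a
\emph{record} of $\pi$ for $\vec a$ if $a_m$ is the first server in $\pi$
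outside $\{a_1,\ldots,a_{m-1}\}$. Let
\[
B=6\nu q+f\log N+1 .
\]

\begin{lemma}
\label{lem:orders}
There are orderings $\pi_1,\ldots,\pi_\nu$ such that, for every $\vec a$, fewer
than $B$ of them have $r$ or more records for $\vec a$.
\end{lemma}

\begin{proof}
Fix $\vec a$. A uniformly random ordering can be generated by ordering the
servers outside $\vec a$ at random, and then inserting $a_f,\ldots,a_1$ in turn
at uniformly random positions. The index $m$ is a record exactly when $a_m$ is
inserted at the front. These events are independent, and each has probability
$1/(N-m+1)\le1/(N-f+1)$. So there are $r$ or more records with probability at
most $q$.

Choose the $\nu$ orderings independently, and let $b=\lceil B\rceil$. The
probability that at least $b$ of them have $r$ or more records for $\vec a$ is
at most $\binom\nu bq^b\le(3\nu q/b)^b\le2^{-b}\le N^{-f}/2$. There are at most
$N^f$ sequences $\vec a$, and the lemma follows.
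\end{proof}

\noindent\textbf{The board.} Metadata is kept on a \emph{board}, which is a set
of entries with two atomic operations: \emph{post} adds an entry, and
\emph{scan} returns the set. Both clients and servers use it. We implement it
with two known results. First, a single-writer atomic snapshot object has a
wait-free implementation from single-writer atomic registers, in which the
number of register accesses per operation is bounded in terms of the number of
processes \cite{Snap}. Second, when $f<N/2$, such a register has a wait-free
atomic emulation on the servers, with at most two rounds of requests and
replies per access \cite{ABD}. Each node keeps the entries that it has posted in
its own component of the snapshot object. We regard each post and scan as a
single step, taken at its serialization point.

\medskip
\noindent\textbf{Tags and symbols.} A \emph{tag} is a pair $\tau=(e,i)$, where
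$e=\ep(\tau)$ is its \emph{epoch} and $i$ is a writer. Tags are ordered
lexicographically. A tag is \emph{committed} once $\ent{commit}(\tau)$ is on the
board. A \emph{header} is a triple $h=(\tau,\rho,d)$ consisting of a tag, the
number of a read, and an epoch to be retained for that read. The epoch of a
write, message or symbol is the epoch of its tag.

We use a Reed--Solomon code that maps $v$ to symbols
$\Phi_1(v),\ldots,\Phi_N(v)$ of $D/(N-f)+o(D)$ bits each, any $N-f$ of which
determine $v$. To \emph{disperse} $(h,v)$ is to send
$\ent{SYM}(h,\Phi_a(v))$ to every server $a$. Initially the tag $(0,0)$ is
committed, and each server $a$ is in the state of having received $\Phi_a(v_0)$
with header $((0,0),0,0)$. The protocols are as follows.

\begin{mdframed}
\textbf{Procedure \textsc{Look}.} Scan the board. Let $c$ be the largest
committed tag. Let $\rho$ be the largest number with an entry
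$\ent{read}(\rho)$, or $0$ if there is none. Let $p$ be the smallest among $c$
and the tags $p'$ with an entry $\ent{pin}(\rho,p')$. Post $\ent{pin}(\rho,p)$
and return $(c,\rho,p)$.

\medskip
\noindent\textbf{Write of $v$ at writer $i$.}
\begin{enumerate}
\item Let $(c,\rho,p)=\textsc{Look}$. Put $e=\ep(c)+1$, $\tau=(e,i)$ and
$h=(\tau,\rho,\ep(p))$.
\item Scan the board, and let $C$ be the set of servers $a$ with an entry
$\ent{sent}(e,a)$. If $|C|>f$, go to line 5.
\item If this write has sent fewer than $r$ copies, let $a$ be the first server
in $\pi_i$ outside $C$. Send $\ent{COPY}(h,v)$ to $a$, then post
$\ent{sent}(e,a)$, and go to line 2.
\item (\emph{Direct write.}) Disperse $(h,v)$, post $\ent{commit}(\tau)$, and
terminate.
\item (\emph{Indirect write.}) Wait until some message $\ent{DONE}(e')$ with
$e'\ge e$ has been received, now or earlier. Post $\ent{cancel}(\tau)$ and then
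scan the board. If $\ent{stored}(\tau)$ is present, post $\ent{commit}(\tau)$.
Terminate.
\end{enumerate}

\noindent\textbf{The $\rho$th read, $\rho\ge1$.} Post $\ent{read}(\rho)$, and
let $(c,\rho,p)=\textsc{Look}$. Send $\ent{GET}(\rho,p)$ to every server. Wait
for $N-f$ replies to this request, decode them, and return the value.

\medskip
\noindent\textbf{Server.}
\begin{itemize}
\item On $\ent{COPY}(h,v)$: if its epoch is larger than that of every copy
received before, overwrite the variable \emph{next} with $(h,v)$. Otherwise
ignore it.
\item When \emph{next} is nonempty and no job is running, remove $(h,v)$ from
\emph{next} and run the following \emph{job}, where $\tau$ is the tag in $h$.
Disperse $(h,v)$, post $\ent{stored}(\tau)$, and then scan the board. If
$\ent{cancel}(\tau)$ is absent, post $\ent{commit}(\tau)$. Finally, send
$\ent{DONE}(\ep(\tau))$ to every writer.
\item On $\ent{SYM}(h,w)$: store $w$ under the tag in $h$. Let $E$ be the
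largest epoch of a symbol received so far. Among the headers of these symbols,
take the first one received with the largest read number, and let $d^*$ be its
third field. Delete all symbols whose epoch is outside
$\{E-1,\,E,\,d^*-1,\,d^*,\,d^*+1\}$.
\item On $\ent{GET}(\rho,p)$: reply once, with $\rho$ and the symbol stored
under $p$, when there is such a symbol.
\end{itemize}
\end{mdframed}

A server keeps handling messages while it runs a job. Outgoing symbols are
computed from the stored data in the send step, so they need no separate buffer.

\subsection{Formal Proof of Theorem \ref{thm:upper}}

Let $\cur$ denote the largest committed tag at a given point of an execution.

\subsubsection{Safety and Liveness}

\begin{lemma}
\label{lem:basic}
\begin{enumerate}[(i)]
\item When $\ent{DONE}(e)$ is sent, and when a write of epoch $e$ terminates, we
have $\ep(\cur)\ge e$. Consequently, distinct writes have distinct tags.
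\item Before the tag of a write is committed, every server has been sent its
symbol of that write.
\item If a write terminates and its tag is ever committed, then the tag is
committed before the write terminates.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use induction on the order in which $\ent{DONE}$ messages are sent. A job
of epoch $e$ either commits its tag $\tau$ or sees $\ent{cancel}(\tau)$. That
entry was posted after an earlier message $\ent{DONE}(e')$ with $e'\ge e$. This
proves the claim for $\ent{DONE}(e)$. A write of epoch $e$ terminates only after
committing its tag or receiving some $\ent{DONE}(e')$ with $e'\ge e$. Hence
successive writes of one writer have increasing epochs.

(ii) A direct write or a job commits a tag only after dispersing its value. An
indirect write commits $\tau$ only after seeing $\ent{stored}(\tau)$, which is
posted after a dispersal.

(iii) This is clear if the writer commits its tag $\tau$ itself. So suppose that
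the write is indirect and that a job commits $\tau$. The job posted
$\ent{stored}(\tau)$ and then did not see $\ent{cancel}(\tau)$. Therefore
$\ent{stored}(\tau)$ was posted before $\ent{cancel}(\tau)$. The last scan of
the writer sees it, and the writer commits $\tau$ before terminating.
\end{proof}

\begin{lemma}
\label{lem:pins}
Suppose that $\ent{read}(\rho)$ is posted at a point $T$ at which
$\ep(\cur)=e_0$. Call an invocation of \textsc{Look} a \emph{$\rho$-look} if its
scan finds $\rho$ as the largest read number.
\begin{enumerate}[(i)]
\item The tag $p$ of any $\rho$-look is the value of $\cur$ at some point
between $T$ and the scan of that look, and $\ep(p)\in\{e_0,e_0+1\}$.
\item As long as the $\rho$th read has not terminated, no server deletes a
symbol of epoch $e_0$ or $e_0+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first scan of a write of epoch at least $e_0+2$ sees a committed tag of
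epoch at least $e_0+1$, so it comes after $T$. Hence such a write performs a
$\rho$-look, provided that this scan precedes the posting of
$\ent{read}(\rho+1)$.

(i) We use induction on the order of the scans of the $\rho$-looks. The tag $p$
is either the tag $c$ found by the scan or the tag of an earlier $\rho$-look.
This gives the first claim, and hence $\ep(p)\ge e_0$. If $\ep(c)\le e_0+1$, we
are done, since $p\le c$. Otherwise, by the observation above, the write with
tag $c$ performed a $\rho$-look. It posted its pin before $c$ was committed. By
induction this pin has epoch at most $e_0+1$, and $p$ is no larger than it.

(ii) Consider a server at any point before the read terminates. No header yet
has a read number larger than $\rho$. If $E\le e_0+1$, then every symbol of
epoch $e_0$ or $e_0+1$ received so far has its epoch in $\{E-1,E\}$. If
$E\ge e_0+2$, then the server has received a symbol whose header has read number
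$\rho$. So $d^*\in\{e_0,e_0+1\}$ by (i), and both epochs lie in
$\{d^*-1,d^*,d^*+1\}$.
\end{proof}

\begin{lemma}
\label{lem:live}
Algorithm $A_r$ is wait-free.
\end{lemma}

\begin{proof}
Operations on the board terminate at non-failing nodes, and hence so do jobs. A
write can therefore block only in line 5. In that case $f+1$ servers have been
sent a copy of its epoch $e$. One of them does not fail and receives the copy.
At that point or earlier, it places a copy of epoch at least $e$ in \emph{next}.
This variable is overwritten only by copies of larger epochs. So the server runs
a job of some epoch $e'\ge e$ and sends $\ent{DONE}(e')$ to the writer.

The tag $p$ requested by a read is committed, by Lemma~\ref{lem:pins}(i). By
Lemma~\ref{lem:basic}(ii), or by the initial state if $p=(0,0)$, each
non-failing server eventually receives its symbol for $p$. By
Lemma~\ref{lem:pins}, it keeps this symbol until the read terminates. So the
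reader obtains $N-f$ replies.
\end{proof}

\begin{lemma}
\label{lem:atomic}
Algorithm $A_r$ is atomic.
\end{lemma}

\begin{proof}
Consider a write with tag $\tau$. If $\tau$ is ever committed, serialize the
write at the step at which $\cur$ first becomes at least $\tau$. If $\tau$ is
never committed but the write terminates, serialize it at the step at which
$\ep(\cur)$ first becomes at least $\ep(\tau)$. Omit the remaining writes, which
do not terminate. Each chosen step comes after the first scan of the write, at
which $\ep(\cur)=\ep(\tau)-1$. If the write terminates, the step comes before
its termination, by Lemma~\ref{lem:basic}(i) and (iii).

Among the writes assigned to one step, put those whose tags are never committed
first, followed by the others in increasing order of tags. Writes are assigned
only to steps at which $\cur$ increases, and the last write at such a step is
the one whose tag is the new value of $\cur$. So at every point, the last write
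serialized so far has tag $\cur$, and there is no such write if $\cur=(0,0)$.

A read that terminates returns the value belonging to its tag $p$. By
Lemma~\ref{lem:pins}(i), we have $\cur=p$ at some point during the read.
Serialize the read at that point.
\end{proof}

\subsubsection{Costs}

\begin{lemma}
\label{lem:direct}
In any execution, each epoch has fewer than $B$ direct writes.
\end{lemma}

\begin{proof}
Fix an epoch $e$. List the servers $a$ in the order in which $\ent{sent}(e,a)$
first appears on the board. Truncate or extend this list to a sequence $\vec a$
of $f$ distinct servers.

Consider a direct write of epoch $e$ at writer $i$. It executes line 2 exactly
$r+1$ times. Each time, $C$ has at most $f$ elements, so it is the set of
servers in a prefix of $\vec a$. A server chosen in line 3 lies outside the
current set $C$ and inside the next one. It is therefore some $a_m$ with
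$C\subseteq\{a_1,\ldots,a_{m-1}\}$. Being the first server in $\pi_i$ outside
$C$, it is also the first outside $\{a_1,\ldots,a_{m-1}\}$. So $m$ is a record.
The $r$ chosen servers are distinct, and thus $\pi_i$ has at least $r$ records
for $\vec a$. Each writer has at most one write in the epoch, so
Lemma~\ref{lem:orders} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemmas~\ref{lem:live} and \ref{lem:atomic}, it remains to bound the costs. In
executions with at most $M$ operations, the numbers of jobs, board operations
and messages are bounded in terms of $N$, $\nu$ and $M$. No entry or header
depends on a written value. So everything other than copies and symbols
contributes $o(D)$ bits.

A symbol of a positive epoch comes from a direct write or from a job, and each
server runs at most one job per epoch. By Lemma~\ref{lem:direct}, the symbols of
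any epoch therefore belong to at most $B+N$ tags. A server holds symbols of at
most five epochs. It also holds at most two complete values, one in \emph{next}
and one in its job. Since $N/(N-f)<2$ and $N\ge3$, the storage cost in units of
$D$ is at most
\[
N\left(2+\frac{5(B+N)}{N-f}\right)\le60\,\nu q+10f\log N+12N+10
\le60\,\nu q+15N\log N .
\]

A writer sends at most $r$ copies and performs at most one dispersal, and it is
sent only metadata. If $r=f+1$, no ordering has $r$ records, so no write is
direct. This gives the write cost. Each copy starts at most one job, so a write
causes at most $r$ copies and $r+1$ dispersals in the whole network. A read is
sent at most $N$ symbols. A dispersal, like a set of $N$ symbols, takes at most
$2D+o(D)$ bits, which gives the last two bounds.
\end{proof}

\section{Concluding Remarks}

The linear dependence on concurrency that \cite{CWL} observed in coded
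algorithms is a consequence of their low write cost. For fixed $N$ and $f$, no
choice of code or write protocol removes it at a write cost below $(f+1)D$, but
every additional copy reduces our upper bound on its coefficient. Several
questions are not settled by our results.

\begin{itemize}
\item The constants $72$ and $1/8$ in Corollary~\ref{cor:tradeoff} are far
apart, and we have not tried to optimize them.
\item Theorem~\ref{thm:lower}(a) says nothing about algorithms whose writers
send $(f+1)D$ bits or more, and we do not claim that the additive term
$O(N\log N)D$ is optimal.
\item The lower bound also holds if there is no gossip, or if messages from
crashed senders may be lost. Our algorithm does not apply in these models, and
the trade-off there may be less favorable.
\item We bound the cost of the most expensive write. The trade-off for the
average cost of a write may be different.
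\end{itemize}

\appendix
\section{A Space Lower Bound for Multi-Word Registers}
\label{app:words}

Consider asynchronous processes that share $m$ words of $w$ bits each, where
$w\ge\log(2\max\{m,\nu\})$. In a step, a process applies to one word a primitive
from a fixed finite set, such as read, write, compare-and-swap and
fetch-and-add. The arguments and the result of a primitive occupy $O(1)$ words,
and its effect depends only on the arguments and the contents of the word.
Processes take steps only during their operations. Private memory is not
counted.

\begin{corollary}
For every $c\ge1$ there are $K_0$ and $\delta>0$ with the following property. If
a wait-free atomic register of $K\ge K_0$ words, with $\nu$ writers and one
reader, is implemented in this model so that each write takes at most $cK$
steps, then $m\ge\delta\nu K$.
\end{corollary}

\begin{proof}
Take $N=1$, $f=0$ and $D=Kw$. The server holds the $m$ words, together with one
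request and one reply for each client. A client simulates a step by sending a
request and waiting for the reply. This algorithm satisfies (S) and (L). Its
storage cost is $(m+O(\nu))w$, and its write cost is at most $tD$ for some
$t=O(c)$. If $K$ is large enough, each send has size at most $D/2$, and
$D\ge8\log(2\nu)$. Theorem~\ref{thm:lower}(b) gives
$m\ge(2^8t)^{-6t}\nu K-O(\nu)$, which proves the claim for large $K_0$.
\end{proof}

For comparison, the $K$-word LL/SC object of Jayanti and Petrovic \cite{JP} uses
$O(K)$ steps per operation and $O(\nu K)$ words. Jafarizadeh \cite{Jaf} counts
exactly the buffers needed by a class of implementations that publish whole
buffers with compare-and-swap. The corollary places no restriction on how
values are laid out or encoded in memory.

\end{document}
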